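# The optimal accuracy of ABC filtering at a prescribed acceptance probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-free algorithms for state space models accept or reject simulated observations one time step at a time. Ebert et al. (2019) tune these steps automatically, so that a prescribed fraction $p$ of the simulations is accepted. This fixes the cost of a step. It leaves open how close the resulting posterior can be to the exact one when the series is long.

We find the best possible order in $p$ for smooth, strongly mixing models with $d$-dimensional observations and $k\le d$ static parameters. The optimisation is over all acceptance rules that give calibrated posteriors, whatever their summaries, distances, kernels and thresholds. Among online rules, the optimal total variation error is of order $p^{1/d}$, and it is attained by a rule that only sorts the simulations. Among all rules, it is of order $p^{2/(d+k)}$, and it is attained by a new rule whose summaries look ahead in the data. The lower bounds hold under an explicit non-degeneracy condition, which we verify for a stochastic volatility model. The usual quantile threshold, in contrast, can be inconsistent at every $p$.

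## 1 Introduction

### 1.1 Approximate Bayesian computation (ABC) for state space models

When the emission density of a state space model is intractable, the ABC filter of Jasra et al. (2012) simulates an observation from each particle. It keeps the particle if the simulation falls within a threshold $\varepsilon_t$ of the real observation. Ebert et al. (2019) place this filter inside the SMC² algorithm of Chopin et al. (2013), and set $\varepsilon_t$ to the quantile of order $p$ of the simulated distances. The user then chooses a single acceptance probability in place of a sequence of thresholds.

Their consistency theorem concerns the Monte Carlo error. We study the error that remains with infinitely many particles, and ask which way of accepting a fraction $p$ of the simulations makes it smallest.

### 1.2 Accuracy and acceptance probability

Dean and Singh (2011) and Dean et al. (2014) show that a fixed threshold produces a bias that persists as the series grows. Noisy ABC (Fearnhead and Prangle, 2012; see also Wilkinson, 2013) removes the bias by perturbing the data. For strongly mixing hidden Markov models, Dean et al. (2014) bound the Fisher information it loses by $O(\varepsilon^2)$. In dimension $d$, this is $O(p^{2/d})$. We know of no better rate for general ABC filters, and of no lower bound that allows arbitrary summaries.

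A related literature concerns quantised data. Villard and Bianchi (2011) find a loss of order $N^{-2/d}$ in testing a dependent process through a fixed $N$-point quantiser. Misra et al. (2011) study scalar quantisers designed to compute a function, and find that communication between them helps little at fixed rate. Barnes et al. (2020) bound the Fisher information in quantised independent samples.

### 1.3 Our contributions and plan

We show that the rate of noisy ABC is optimal among rules that do not look at future observations, and that it can be reached with fully automatic tuning. We then show that this rate is not optimal in general. To reach a total variation error $e$, online rules need of order $e^{-d}$ simulations per acceptance. With look-ahead, order $e^{-(d+k)/2}$ is necessary and sufficient.

We borrow several ideas. Boxes of equal mass go back at least to Gessaman (1970), and learning a summary after a pilot run is due to Fearnhead and Prangle (2012). Our look-ahead acceptance regions have the two-scale shape that Davydov (2012) uses for piecewise constant approximation. Our lower bound uses the oscillatory integral estimate of Hörmander (1973), and its hypothesis is a form of the rotational curvature condition of Phong and Stein (1986).

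Section 2 fixes the setting. Section 3 gives the rules and the main theorem, and Section 4 treats two examples. The proofs of the general results are in the appendices.

## 2 Background

### 2.1 State space model

The parameter $\theta\in\Theta\subset\mathbb R^k$ has prior $\pi$. The latent Markov chain $X=X_{1:T}$ has initial density $\chi_\theta$ and transition density $q_\theta$ with respect to a probability measure $\mu$. Given $X$, the observations $Y=Y_{1:T}$ are independent, with densities $f_\theta(\cdot\mid X_t)$.

To avoid boundary effects, the observations take values in the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$, with $d\ge k$. We write $|y-y'|$ for its geodesic distance. Section 4.2 brings a model on $\mathbb R^d$ into this form.

The data are generated under $\theta^*$. We write $\ell(\theta,y)$ for the log-likelihood of $y=y_{1:T}$, and set
$$
S(y)=\nabla_\theta\ell(\theta^*,y),\qquad G_t(\theta,y)=\partial_{y_t}\nabla_\theta\ell(\theta,y)\in\mathbb R^{k\times d},\qquad G_t(y)=G_t(\theta^*,y).
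$$
The matrix $G_t$ is the sensitivity of the score to the $t$-th observation. It depends on later observations as well as earlier ones.

### 2.2 ABC filters

A *test* is a measurable function $g_t:\mathbb T\to[0,1]$ with positive integral. A simulation $\tilde y_t$ is accepted with probability $g_t(\tilde y_t)$. Given the tests, ABC-SMC² targets
$$
\pi^g_t(d\theta,dx_{1:t},d\tilde y_{1:t})\;\propto\;\pi(d\theta)\,\mathbb P_\theta(dx_{1:t},d\tilde y_{1:t})\prod_{s=1}^t g_s(\tilde y_s). \tag{1}
$$
Let $m_t$ be the density of $\tilde y_t$ when a draw from $\pi^g_{t-1}$ is propagated by one step. The acceptance probability at time $t$ is
$$
P_t=\int g_t(y)\,m_t(y)\,dy .
$$
In the limit of many particles, Ebert et al. (2019) take $g_t$ to be the indicator of the ball centred at $Y_t$ for which $P_t=p$.

## 3 Methodology

### 3.1 Targets

A *rule* is a Markov kernel $R(dz\mid y_{1:T})$ that turns the data into a record $Z$, which determines the tests $g_t=g_t^Z$. A rule may depend on the model and on $T$. It is *online* if, for every $t$, the test $g_t$ is conditionally independent of $Y_{t+1:T}$ given $Y_{1:t}$. It is *calibrated* if, for some $\sigma$-finite measure $Q$,
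$$
R(dz\mid y_{1:T})=\prod_{t=1}^T g_t^z(y_t)\;Q(dz). \tag{2}
$$

By Bayes' formula, (2) makes $\pi_T^g$ the conditional law of $(\theta,X,Y)$ given $Z$ when $\theta\sim\pi$. Credible sets for parameters and states then have exact coverage under the prior, for every $T$. This is calibration in the sense of Fearnhead and Prangle (2012), applied to the whole particle. It is also a form of coarsening at random (Heitjan and Rubin, 1991). Noisy ABC is calibrated and online, with any bounded kernel and with any summaries and thresholds chosen from the earlier record.

We measure a rule by
$$
D_T=\mathbb E\,\big\|\pi_T^g(d\theta)-\pi(d\theta\mid Y)\big\|_{\rm TV},\qquad
L_T=\frac1T\,\mathbb E\operatorname{tr}\operatorname{Var}\big(S(Y)\mid Z\big),\qquad
\kappa_T=\frac1T\sum_{t=1}^T\mathbb E\,\frac1{P_t}.
$$
The first quantity is the error of the posterior. For a calibrated rule, the second is the trace of the Fisher information lost per observation. The third is the mean number of simulations per acceptance.

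### 3.2 Proposed algorithms

The first rule replaces the ball centred at the observation by the cell of a partition that contains it.

**Algorithm 1 (self-calibrated quantile cells).** The input is an integer $K$. At each time $t$:

1. Cut $[0,1)^d$ along the first coordinate into $K$ slabs of equal mass under $m_t$. Cut each slab in the same way along the second coordinate, and so on, to obtain $K^d$ boxes.
2. Record which box contains $Y_t$, and let $g_t$ be its indicator.

With particles, step 1 consists of sorting the simulations. That version is also calibrated, because its partitions depend only on the earlier record and on independent random numbers, which can be added to the record.

The second rule first locates the whole series to accuracy $\delta$. This reveals the $k$ directions in which each observation affects the score. Only those directions are then resolved to accuracy $\delta^2$.

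**Algorithm 2 (look-ahead summaries).** The input is $\delta>0$.

1. For each $t$, draw $\hat y_t\in\mathbb T$ with density proportional to $\exp(-|\hat y_t-Y_t|/\delta)$.
2. Let $\tilde\theta$ be the mean of $\theta$ under (1) at time $T$, with the pilot tests $\exp(-|y-\hat y_t|/\delta)$.
3. From $\tilde\theta$ and $\hat y=\hat y_{1:T}$ alone, form matrices $\Gamma_t$ with $\|\Gamma_t-G_t(\tilde\theta,\hat y)\|\le\delta$. Define the summaries
$$\eta_t(y)=(2\pi)^{-1}\,\Gamma_t\sin\big(2\pi(y-\hat y_t)\big),$$
where the sine acts on each coordinate.
4. For each $t$, draw $\zeta_t\in\mathbb R^k$ with density proportional to $\exp(-|\zeta_t-\eta_t(Y_t)|/\delta^2)$.
5. Record $(\hat y,\zeta)$ and use the tests
$$g_t(y)\propto\exp\big(-|y-\hat y_t|/\delta-|\zeta_t-\eta_t(y)|/\delta^2\big),$$
scaled to have maximum 1.

Step 3 needs no likelihood evaluation, as Proposition 2 shows.

### 3.3 Theoretical results

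We use three hypotheses.

**(A1)** The set $\Theta$ is compact and convex, with $\theta^*$ in its interior. The prior has a continuous positive density. The functions $\log\chi_\theta$, $\log q_\theta$ and $\log f_\theta$ are smooth in $(\theta,y)$. They and each of their derivatives are bounded, uniformly in the states.

**(A2)** In probability, $-T^{-1}\nabla_\theta^2\ell(\theta^*,Y)$ converges to a positive definite matrix $I$. For each $r>0$ there is $\gamma>0$ such that, with probability tending to one,
$$\sup_{|\theta-\theta^*|\ge r}\ell(\theta,Y)-\ell(\theta^*,Y)\le-\gamma T .$$

**(A3)** For some $a\in\mathbb R^k$, the matrices
$$
B_t(y)=\begin{pmatrix}H_t(y)&G_t(y)^\top\\ G_{t+1}(y)&0\end{pmatrix},\qquad H_t=\Big(\frac{\partial^2(a\cdot S)}{\partial y_t^i\,\partial y_{t+1}^j}\Big)_{i,j\le d},
$$
satisfy $\liminf_T T^{-1}\sum_{t<T}\mathbb E|\det B_t(Y)|>0$.

Hypothesis (A1) is a smooth version of the setting of Dean et al. (2014). Hypothesis (A2) concerns only the exact likelihood. Under (A1), it holds for stationary identifiable models with nonsingular Fisher information (Douc et al., 2004; Cappé et al., 2005, Chapter 12). Hypothesis (A3) is needed only for the lower bounds. It says that consecutive observations interact in the score in all the directions that $G_t$ and $G_{t+1}$ ignore.

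From now on, $c$ and $C$ denote positive constants that depend only on the model and on $\theta^*$. The next three propositions are proved in Appendices B, C and D.

**Proposition 1.** *Assume (A1) and (A2). Algorithm 1 is calibrated and online, with $P_t=K^{-d}$ for all $t$, and*
$$\limsup_T D_T\le C/K,\qquad \limsup_T L_T\le C/K^2 .$$
*The bound on $D_T$ also holds for the joint posterior of $(\theta,x_T)$.*

**Proposition 2.** *Assume (A1) and (A2), and let $\delta$ be small enough. Algorithm 2 is calibrated, with $P_t\ge c\,\delta^{d+k}$ for all $t$ and all data, and*
$$\limsup_T D_T\le C\delta^2,\qquad \limsup_T L_T\le C\delta^4 .$$
*The matrices $\Gamma_t$ can be read from a finite table. With probability as close to one as desired, a valid table is obtained from a number of model simulations that does not depend on $T$.*

**Proposition 3.** *Assume (A1), (A2) and (A3), and let $0<p\le1$. Every sequence of calibrated rules with $\kappa_T\le1/p$ satisfies*
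$$\liminf_T D_T\ge c\,p^{2/(d+k)},\qquad\liminf_T L_T\ge c\,p^{4/(d+k)} .$$
*If the rules are online, then $\liminf_T D_T\ge c\,p^{1/d}$ and $\liminf_T L_T\ge c\,p^{2/d}$.*

Let $\mathcal D(p)$ be the infimum of $\limsup_TD_T$ over all sequences of calibrated rules with $P_t\ge p$ for all $t$. Let $\mathcal D_{\rm on}(p)$ be the same infimum over online rules. The main result is the following.

**Theorem 4.** *Assume (A1), (A2) and (A3). For all $0<p\le1$,*
$$
c\,p^{1/d}\le\mathcal D_{\rm on}(p)\le C\,p^{1/d},\qquad c\,p^{2/(d+k)}\le\mathcal D(p)\le C\,p^{2/(d+k)} .
$$
*The optimal losses of Fisher information are of orders $p^{2/d}$ and $p^{4/(d+k)}$, respectively. All these statements remain true under the weaker constraint $\kappa_T\le1/p$.*

The lower bounds are Proposition 3. For the upper bounds, take $K=\lfloor p^{-1/d}\rfloor$ in Proposition 1 and $\delta=(p/c)^{1/(d+k)}$ in Proposition 2. When $p$ is bounded away from zero, the tests $g_t\equiv1$ suffice.

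## 4 Examples

The first example shows what can go wrong without calibration. The second satisfies all three hypotheses, for any $k\le d$.

### 4.1 Cosine model

**Method.** Let $d=k=1$, $\Theta=[0,1/2]$ and $0<\theta^*<1/2$. The observations are independent, with density $1+\theta\cos2\pi y$. We apply the centred quantile rule of Section 2.2 with any $p\in(0,1)$.

**Results.** We show that $D_T\to1$. The density $m_t$ is $1+\bar\theta_t\cos2\pi y$, where $\bar\theta_t\in\Theta$ is the mean of $\theta$ under $\pi^g_{t-1}$. Put $u=\cos2\pi y$. The arc of half-length $\varepsilon$ centred at $y$ has probability $2\varepsilon(1+\theta us)$ under $\theta$, where $s=\sin(2\pi\varepsilon)/(2\pi\varepsilon)\in(0,1)$.

For fixed $\bar\theta_t$, the half-length that gives $P_t=p$ is nonincreasing in $u$, so $s=s(u)$ is nondecreasing. Step $t$ adds $us/(1+\theta^*us)$ to the derivative of the ABC log-likelihood at $\theta^*$. Since $\int u\,dy=0$, the conditional mean of this term is
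$$
\int(1+\theta^*u)\frac{us}{1+\theta^*us}\,dy=-\int u\,\frac{1-s}{1+\theta^*us}\,dy .
$$
This is positive, as we see by pairing $u>0$ with $-u$:
$$\frac{1-s(u)}{1+\theta^*us(u)}<1-s(u)\le1-s(-u)<\frac{1-s(-u)}{1-\theta^*us(-u)} .$$
It is also continuous in $\bar\theta_t$, hence at least some $b>0$.

By the strong law for bounded martingale differences, the derivative at $\theta^*$ eventually exceeds $bT/2$. The second derivative is $O(T)$, so the derivative exceeds $bT/4$ on a fixed neighbourhood of $\theta^*$. The ABC posterior mass of a smaller neighbourhood therefore tends to 0, while its exact posterior mass tends to 1.

At the same acceptance probability $p=1/K$, Algorithm 1 has error $O(p)$.

### 4.2 Stochastic volatility model

**Method.** There are $m\ge d+1$ regimes with distinct volatilities $\sigma_1,\dots,\sigma_m$. The chain starts from the uniform law and has transition probabilities
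$$\theta_1\mathbf 1\{x=x'\}+(1-\theta_1)/m,\qquad -1/(m-1)<\theta_1<1 .$$
Given $X_t=x$, the $d$ returns are independent Cauchy variables with scale $\sigma_x$. The first $k-1$ have unknown locations $\theta_2,\dots,\theta_k$, and the others have location 0. We take $\Theta$ compact and convex.

The substitution $y=\tan\pi u$ turns a Cauchy density with location $b$ into
$$\sigma\big/\{\sigma^2\cos^2\pi u+(\sin\pi u-b\cos\pi u)^2\},$$
which is smooth and positive on $\mathbb R/\mathbb Z$. So (A1) holds.

The parameter is identified by the means of the signs of the first $k-1$ returns and of $\mathbf 1\{|Y^d_t|\le1,\ |Y^d_{t+1}|\le1\}$. These means have an invertible derivative in $\theta$, and their empirical versions have variance $O(1/T)$. By the Cramér–Rao inequality, the Fisher information is nonsingular. So (A2) holds.

**Results.** We show that (A3) holds, with $a=(1,0,\dots,0)$, except at isolated values of $\theta_1^*$. Invertibility of $B_t$ does not depend on the coordinates of the observations. We therefore work in $\mathbb R^d$, with the true locations translated to zero.

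First let $\theta_1^*=0$. Write $\bar f$ for the marginal density of one observation $y$, and $w(y)\in\mathbb R^m$ for the posterior probabilities of the regimes given $y$. The components of the score are
$$S_1=\sum_{t<T}\{m\,w(y_t)\cdot w(y_{t+1})-1\},\qquad S_{i+1}=-\sum_t\partial_i\log\bar f(y_t).$$
At a constant sequence, away from its ends, $H_t=m\,Dw^\top Dw$ and $G_t=G_{t+1}=G$. The rows of $G$ are $m\nabla|w|^2$ and $-\nabla\partial_i\log\bar f$, $i<k$. Hence $B_t$ is invertible as soon as $Dw$ is injective and $G$ has rank $k$.

If $Dw\,v=0$, then $\sum_iv_iy^i/\{\sigma_x^2+(y^i)^2\}$ takes the same value for all $m>d$ regimes. As a rational function of $\sigma^2$ of degree at most $d$, it is then constant. This forces $v=0$ when the $(y^i)^2$ are distinct and nonzero.

On the last coordinate axis, $\nabla\partial_i\log\bar f$ is a nonzero multiple of the $i$-th basis vector for $i<k$, by symmetry. On that axis, $|w|^2$ is a rational function of $(y^d)^2$. It is less than 1 on $[0,\infty)$ and tends to 1 at $-\sigma_1^2$, so it is not constant. Thus $G$ has rank $k$ somewhere. By analyticity, both rank conditions hold at a common point $y^\circ$.

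For general $\theta_1^*$, the likelihood is obtained from a product of positive matrices $M_\theta(y_s)$. At the constant sequence $y^\circ$, the factors before $t$ and after $t+1$ are powers of one matrix. Dividing them by powers of its Perron eigenvalue does not change $B_t$. It makes them converge, uniformly on a complex neighbourhood of each $\theta$. So $B_t$ has a limit $B^\circ$ as $t$ and $T-t$ tend to infinity, and $B^\circ$ is analytic in $\theta_1^*$. Its determinant is nonzero at 0, and therefore has only isolated zeros.

By Lemma 5(b) below, $B_t(Y)$ is close to $B^\circ$ when a fixed number of observations around $t$ are close to $y^\circ$. The probability of this event is bounded below, which proves (A3).

## 5 Discussion and Conclusion

Theorem 4 shows that automatic tuning costs at most a constant factor among online rules, whereas working online changes the exponent whenever $d>k$. It also limits what summaries can achieve. With $k=1$, the model of Section 4.2 has one parameter and a scalar state. Even so, every calibrated ABC filter needs at least of order $e^{-(d+1)/2}$ simulations per acceptance to reach error $e$.

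The results concern the targets (1), and do not bound the Monte Carlo error of a finite particle system. The gain from look-ahead is for the static parameter, and the one-off cost of its table may be large. The lower bounds apply to calibrated tests of one simulated observation at a time. They do not cover tests of a whole simulated path, or corrections that use the data again after filtering. Finally, the proofs rely on the smoothness and strong mixing in (A1).

## Appendix A. Preliminary lemmas

Let $0<f_-\le f_\theta\le f_+$, and let $\nu_t$ be the probability measure with density proportional to $g_t$. Since $m_t$ is a mixture of emission densities,
$$f_-\textstyle\int g_t\le P_t\le f_+\int g_t. \tag{3}$$
For a calibrated rule and any $\theta$, the $Y_t$ are independent given $(Z,X)$, with densities proportional to $g_tf_\theta(\cdot\mid X_t)$. Hence
$$(f_-/f_+)\,\nu_t\le\mathbb P_\theta(Y_t\in\cdot\mid Z,X)\le(f_+/f_-)\,\nu_t. \tag{4}$$
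The ABC log-likelihood is $\lambda(\theta)=\log\int e^{\ell(\theta,y)}\prod_tg_t(y_t)\,dy$.

**Lemma 5.** *Assume (A1). There is $\rho<1$ such that the following hold, uniformly in $T$, $\theta$, $y$ and the calibrated rule.*

*(a) Given $Y$, or given $Z$, the process $X$ is a Markov chain whose kernels contract total variation by the factor $\rho$.*

*(b) Each partial derivative of $\ell$ or $\lambda$ of order between 1 and $d+k+4$ is bounded by $CT$. If a derivative of $\ell$ involves $y_t$, it is bounded by $C$. If it involves $y_t$ and $y_s$, it is bounded by $C\rho^{|t-s|}$.*

*(c) For every set $A$, $|\partial_{y_t}\mathbb P_\theta(X_T\in A\mid Y=y)|\le C\rho^{T-t}$.*

*(d) If $G_t$ is computed from the observations with $|s-t|\le N$ only, treated as a series started from $\chi_\theta$, it changes by at most $C\rho^N$.*

*Proof.* The conditional kernels are proportional to $q_\theta(x,x')\beta(x')\mu(dx')$ for some function $\beta$. They dominate $(\inf q/\sup q)\,\beta\mu/\mu(\beta)$, which gives (a).

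Consider $j$ bounded functions of the chain, each depending on two consecutive states. By (a), their mixed moments factorise across the largest gap between their times, up to an error $C\rho^{\rm gap}$. A joint cumulant of two independent groups vanishes. Their joint cumulant is therefore at most $C\rho^{{\rm range}/j}$, where the range is the distance between the first and last times.

Now $\ell=\log\int\exp(\sum_th_t)\,d\mu^{\otimes T}$, with $h_t=\log q_\theta(x_{t-1},x_t)+\log f_\theta(y_t\mid x_t)$ and with $\chi_\theta$ in place of $q_\theta$ at $t=1$. A derivative of $\ell$ is a sum, over partitions of the differentiation variables, of joint cumulants of derivatives of $\sum_th_t$. Expand each cumulant as a sum over times. Differentiation in $y_t$ forces one of the times to equal $t$. Summing over the free times, and increasing $\rho$, gives (b) for $\ell$.

For $\lambda$, replace $\log f_\theta(y_t\mid x_t)$ by $\log\int g_tf_\theta(\cdot\mid x_t)$, whose derivatives in $\theta$ are bounded uniformly in $g_t$.

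The derivative in (c) is the covariance of $\mathbf 1_A(X_T)$ and $\partial_{y_t}h_t$, so (c) follows from (a).

For (d), replace $\log q_\theta(x_{s-1},x_s)$ by $(1-u)\log q_\theta(x_{s-1},x_s)+u\log\chi_\theta(x_s)$ at $s=t-N$ and $s=t+N+1$, when these times lie in $\{2,\dots,T\}$. At $u=1$ the window decouples from the rest of the series. The cumulant bound gives $\|\partial_uG_t\|\le C\rho^N$ for $0\le u\le1$. ∎

**Lemma 6.** *Assume (A1), and fix the record of a calibrated rule. Let $y'$ denote $y$ with $y_t$ replaced by $y'_t$. Suppose that $\|S(y)-S(y')\|_{L^2}\le b_t$ whenever $y_1,\dots,y_T,y'_t$ are independent and their laws satisfy the bounds (4). Then*
$$\operatorname{tr}\operatorname{Var}(S\mid Z)\le C\sum_tb_t^2 .$$

*Proof.* The Efron–Stein inequality gives $\operatorname{tr}\operatorname{Var}(S\mid Z,X)\le\sum_tb_t^2$. The function $\phi(x)=\mathbb E(S\mid Z,X=x)$ changes by at most $b_t$ when $x_t$ alone is changed.

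By Lemma 5(a), two copies of the chain started from different states at time $t$ can be coupled to differ at time $s$ with probability at most $\rho^{s-t}$. The $t$-th martingale increment of $\phi(X)$ is thus at most $\sum_{s\ge t}\rho^{s-t}b_s$. By Young's inequality, $\operatorname{tr}\operatorname{Var}(\phi(X)\mid Z)\le(1-\rho)^{-2}\sum_tb_t^2$. Adding the two variances proves the lemma. ∎

We say that a rule has *resolution* $\delta$ if its record determines points $\hat y_t$ with $|Y_t-\hat y_t|\le\delta\xi_t$, where $(\xi_t)$ is an i.i.d. sequence with $\mathbb E\xi_t^4\le C$. By (4),
$$\alpha_t^4:=\int|y-\hat y_t|^4\,\nu_t(dy)\le C\delta^4\,\mathbb E(\xi_t^4\mid Z). \tag{5}$$
Put $\Delta=S(Y)/\sqrt T$ and $h=\sqrt T(\theta-\theta^*)$.

**Lemma 7.** *Assume (A1) and (A2). The total variation distance between the exact posterior of $h$ and $N(I^{-1}\Delta,I^{-1})$ tends to zero in probability. Moreover, there is $\delta_0>0$ such that, for calibrated rules of resolution $\delta\le\delta_0$, the ABC posterior concentrates at $\theta^*$ in probability, and*
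$$\limsup_TD_T\le C\limsup_TL_T^{1/2},\qquad L_T\le C\delta^2 .$$

*Proof.* Put $\bar\Delta=\mathbb E(\Delta\mid Z)$, $V=\operatorname{Var}(\Delta\mid Z)$ and $J=-T^{-1}\nabla^2\lambda(\theta^*)$. Differentiating $\lambda$ gives
$$\nabla\lambda(\theta^*)=\sqrt T\,\bar\Delta,\qquad J=\mathbb E\big(-T^{-1}\nabla^2_\theta\ell(\theta^*,Y)\mid Z\big)-V .$$
By Lemma 5(b) and (A2), we have $\|V\|\le C$, $\mathbb E|\Delta|^2\le C$, and $J+V\to I$ in $L^2$.

Lemma 6 applies with $b_t=C\alpha_t$, so (5) gives $L_T=\mathbb E\operatorname{tr}V\le C\delta^2$. By (5) and the law of large numbers in $L^1$, with probability tending to one,
$$T^{-1}\sum_t\alpha_t^4\le C\delta^4,\qquad T^{-1}\sum_t|Y_t-\hat y_t|\le C\delta,\qquad\operatorname{tr}V\le C\delta^2 .$$
For small $\delta_0$, it follows that $J\succeq I/2$ with probability tending to one. The bound on third derivatives then gives $-\nabla^2\lambda\succeq TI/4$ on a ball around $\theta^*$, whose radius $r_0$ depends only on the model.

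For any $\theta$, Jensen's inequality, (4) and the Lipschitz bound in Lemma 5(b) give
$$
\begin{aligned}
\lambda(\theta)-\lambda(\theta^*)&\le\int\{\ell(\theta,y)-\ell(\theta^*,y)\}\,\mathbb P_\theta(dy\mid Z)\\
&\le\ell(\theta,Y)-\ell(\theta^*,Y)+C\sum_t\big(\alpha_t+|Y_t-\hat y_t|\big).
\end{aligned}
$$
Take $\gamma$ from (A2) for the radius $r_0$, and decrease $\delta_0$ if necessary. With probability tending to one, the right side is at most $-\gamma T/2$ everywhere outside the ball.

Consider $\exp\{\lambda(\theta^*+h/\sqrt T)-\lambda(\theta^*)\}$. On compact sets of $h$, it equals $(1+o(1))\exp(h\cdot\bar\Delta-h^\top Jh/2)$. On the ball, it is at most $\exp(h\cdot\bar\Delta-h^\top Ih/8)$. Its integral outside the ball is at most $CT^{k/2}e^{-\gamma T/2}$. Since $\bar\Delta$ is tight, the ABC posterior of $h$ is within $o_P(1)$ of $N(J^{-1}\bar\Delta,J^{-1})$ in total variation. The same argument with $\ell$ in place of $\lambda$ treats the exact posterior.

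When $J\succeq I/2$, the distance between the two normal laws is at most
$$C\{|\Delta-\bar\Delta|+\|J-I\|(1+|\Delta|)\}.$$
Finally, $\mathbb E|\Delta-\bar\Delta|^2=L_T$ and $\mathbb E\|J-I\|^2\le CL_T+o(1)$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B. Proof of Proposition 1

The partition at time $t$ is determined by the earlier labels. So (2) holds with $Q$ the counting measure, and the rule is online. By construction, $P_t=K^{-d}$.

At each cut, the coordinate being cut has conditional density at least $f_-/f_+$. Every side of every box therefore has length at most $f_+/(f_-K)$, and the rule has resolution $C/K$. Lemma 7 gives the bounds for large $K$. For the remaining $K$, they follow from $D_T\le1$ and $L_T\le C$.

Given $\theta$, the ABC law of $x_T$ is an average of exact filters $\mathbb P_\theta(X_T\in\cdot\mid Y=y)$, over series $y$ that lie in the same boxes as the data. By Lemma 5(c), it is within $C/K$ of the exact filter, uniformly in $\theta$. This gives the joint bound. ∎

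## Appendix C. Proof of Proposition 2

**Calibration.** The normalising constants in steps 1 and 4 do not depend on the data, and $\eta_t$ is a function of $\hat y$. The density of $(\hat y,\zeta)$ given $Y=y$ is therefore $\prod_tg_t(y_t)$ times a function of the record. This is (2).

**Acceptance probability.** Let $g_t$ attain its maximum at $y_0$. Choose a $(d-k)$-dimensional subspace of the kernel of $D\eta_t(y_0)$. Consider the vectors $u$ whose component in this subspace has norm at most $\delta$, and whose orthogonal component has norm at most $\delta^2$. They fill a volume $c\,\delta^{d-k}\delta^{2k}$.

The first two derivatives of $\eta_t$ are bounded, so $|\eta_t(y_0+u)-\eta_t(y_0)|\le C\delta^2$ for these $u$. Hence $g_t(y_0+u)\ge c$, and (3) gives $P_t\ge c\,\delta^{d+k}$.

**Accuracy.** The variables $|Y_t-\hat y_t|/\delta$ are i.i.d., with fourth moment bounded uniformly in small $\delta$. Both the pilot rule and the final rule are thus calibrated with resolution $\delta$. By Lemma 7, $\tilde\theta\to\theta^*$ in probability, and hence in $L^4$.

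By Lemma 5(b) and step 3, for every series $y$,
$$\|\partial_{y_t}S(y)-D\eta_t(y_t)\|\le C\Big(\delta+|\tilde\theta-\theta^*|+\sum_s\rho^{|t-s|}|y_s-\hat y_s|\Big).$$
Integrate this bound along geodesics from $y_t$ to $\hat y_t$, and from $\hat y_t$ to $y'_t$. By Hölder's inequality, Lemma 6 applies with
$$
b_t=C\beta_t+C\alpha_t\Big(\delta+|\tilde\theta-\theta^*|+\sum_s\rho^{|t-s|}\alpha_s\Big),\qquad\beta_t^2=\int|\eta_t(y)-\zeta_t|^2\,\nu_t(dy).
$$
By (4), $\mathbb E\beta_t^2\le C\,\mathbb E|\eta_t(Y_t)-\zeta_t|^2\le C\delta^4$. By (5), $\|\alpha_s\|_{L^4}\le C\delta$. Thus $\mathbb Eb_t^2\le C\delta^4+o(1)$, uniformly in $t$. This gives $\limsup L_T\le C\delta^4$, and Lemma 7 gives $\limsup D_T\le C\delta^2$.

**The table.** Restrict $G_t$ to a window of half-length $C\log(1/\delta)$. Round its arguments to grids of mesh $c\delta$, with the parameter grid in the interior of $\Theta$. By Lemma 5(b) and (d), the total error is at most $\delta/2$. The number of matrices left to compute is finite and does not depend on $T$.

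Each entry is a second derivative of the logarithm of a smooth positive density. It is therefore a limit of finite differences of log-probabilities of small boxes. Simulated frequencies estimate these probabilities consistently, so finitely many simulations give all the matrices within $\delta/2$, with any prescribed probability less than one. ∎

## Appendix D. Proof of Proposition 3

Put $n=d+k$. We need Hörmander's estimate with uniform constants, so we include its standard proof.

**Lemma 8.** *Let $O$ and $O'$ be cubes of side $r$ in $\mathbb R^n$, and let $\Psi(w,w')$ be smooth and real on the product of their concentric doubles. Suppose that, on this set, its derivatives of orders 1 to $n+3$ are bounded by $M$, and $\|\partial_w\partial_{w'}\Psi-B\|\le1/(2M)$ for a matrix $B$ with $\|B^{-1}\|\le M$. Then, for $\tau>0$ and densities $\varphi$ on $O$ and $\varphi'$ on $O'$,*
$$\Big|\iint e^{i\tau\Psi(w,w')}\varphi(w)\varphi'(w')\,dw\,dw'\Big|\le C(n,M,r)\,\tau^{-n/2}\,\|\varphi\|_2\|\varphi'\|_2 .$$

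*Proof.* Take a smooth cutoff $\psi\ge0$, equal to 1 on $O'$ and supported in its double. By Cauchy–Schwarz, the square of the left side is at most
$$\|\varphi'\|_2^2\iint\varphi(w_1)\varphi(w_2)\,\Big|\int e^{i\tau\{\Psi(w_1,w')-\Psi(w_2,w')\}}\psi(w')\,dw'\Big|\,dw_1\,dw_2 .$$
The function $\{\Psi(w_1,\cdot)-\Psi(w_2,\cdot)\}/|w_1-w_2|$ has gradient of norm at least $1/(2M)$, and bounded derivatives up to order $n+2$. Integrating by parts $n+1$ times bounds the inner integral by $C(1+\tau|w_1-w_2|)^{-n-1}$. This kernel has integral $C\tau^{-n}$, and Young's inequality concludes. ∎

**Step 1: conditioning on a coarse grid.** Divide $\mathbb T$ into cubes of side $r$, a constant chosen below. Let $\bar y_t$ be the centre of the cube $A_t$ that contains $Y_t$. Set
$$\mathcal G=\sigma(Z,X,\bar y),\qquad v_t=\int_{A_t}g_t .$$
Given $\mathcal G$, the $Y_t$ are independent. Their laws $\omega_t$ have densities within constant factors of $g_t\mathbf 1_{A_t}/v_t$, and hence at most $C/v_t$.

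By (4), a cube $A$ contains $Y_t$ with probability at most $C\int_Ag_t/\int g_t$ given $Z$. Summing over the $r^{-d}$ cubes and using (3), we get $\mathbb E(1/v_t\mid Z)\le Cr^{-d}/P_t$. By Markov's inequality, for any $\Lambda>0$,
$$\frac1T\sum_t\mathbb P(v_t<p/\Lambda)\le Cr^{-d}/\Lambda. \tag{6}$$

Steps 2 and 3 prove that, for large $T$,
$$\mathbb P\big\{\operatorname{tr}\operatorname{Var}(S\mid\mathcal G)\ge cT\epsilon^2\big\}\ge c, \tag{7}$$
where $\epsilon=p^{2/n}$ in general and $\epsilon=p^{1/d}$ for online rules. Both steps use the following consequence of orthogonality. The variance of a function of independent blocks is at least the sum of the variances of its conditional expectations given each block.

**Step 2: arbitrary rules.** The determinants in (A3) are bounded. So there are $b,\gamma>0$ such that, for large $T$,
$$T^{-1}\sum_{t<T}\mathbb P(|\det B_t(Y)|\ge2b)\ge2\gamma .$$
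Lemma 5(b) gives $\|B_t(y)-B_t(y')\|\le C\max_s|y_s-y'_s|$. Call $t$ *good* if $|\det B_t(\bar y)|\ge b$ and $\min(v_t,v_{t+1})\ge p/\Lambda$. For $r$ small and then $\Lambda$ large, (6) shows that the expected number of good times is at least $\gamma T$. With probability at least $\gamma/2$, there are then at least $\gamma T/2$ good times.

Condition on $\mathcal G$ and fix a good $t$. Define
$$F(y_t,y_{t+1})=\int S(y)\prod_{s\ne t,t+1}\omega_s(dy_s)-\mathbb E(S\mid\mathcal G),\qquad\sigma_t^2=\iint|F|^2\,d\omega_t\,d\omega_{t+1}.$$
By Lemma 5(b), $F$ and its derivatives up to order $n+3$ are bounded. Introduce auxiliary variables $u,u'\in\mathbb R^k$ and the phase
$$\Psi(w,w')=(a+u+u')\cdot F(y_t,y_{t+1}),\qquad w=(y_t,u),\quad w'=(y_{t+1},u').$$
Its mixed Hessian is
$$\partial_w\partial_{w'}\Psi=\begin{pmatrix}\partial_{y_t}\partial_{y_{t+1}}\{(a+u+u')\cdot F\}&(\partial_{y_t}F)^\top\\ \partial_{y_{t+1}}F&0\end{pmatrix}.$$
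On the doubles of $O=A_t\times[0,r]^k$ and $O'=A_{t+1}\times[0,r]^k$, this matrix is within $Cr$ of $B_t(\bar y)$. Also, $\|B_t(\bar y)^{-1}\|\le C/b$. Lemma 8 therefore applies once $r$ is small enough, and this choice depends only on the model.

Let $y_t\sim\omega_t$ and $y_{t+1}\sim\omega_{t+1}$, and let $u,u'$ be uniform on $[0,r]^k$, all independent. Then $\mathbb E\Psi^2\le C\sigma_t^2$. The densities of $w$ and $w'$ are at most $C/p$, and so are their squared $L^2$ norms. For every $\tau>0$,
$$1-C\tau^2\sigma_t^2\le\mathbb E\cos(\tau\Psi)\le C\tau^{-n/2}/p .$$
Choose $\tau$, of order $p^{-2/n}$, so that the right side equals $1/2$. This gives $\sigma_t\ge c\,p^{2/n}$.

Applying the block inequality to the pairs $(t,t+1)$ with $t$ odd, and then with $t$ even, gives $\operatorname{tr}\operatorname{Var}(S\mid\mathcal G)\ge\frac12\sum_{t\ \rm good}\sigma_t^2$. This proves (7) with $\epsilon=p^{2/n}$.

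**Step 3: online rules.** Consider the density $g_t\mathbf 1_{A_t}/v_t$, with $A_t$ viewed as a cube in $\mathbb R^d$. Let $s_t^2$ be the largest eigenvalue of its covariance matrix, and let $e_t$ be a measurably chosen unit eigenvector for it. This density is at most $1/v_t$, and by Chebyshev's inequality it puts half its mass on a ball of radius $\sqrt{2d}\,s_t$. Hence $s_t\ge c\,v_t^{1/d}$.

We show that the score is often sensitive to the direction $e_t$. This direction is a function of $(g_t,Y_t)$. Because the rule is online, $Y_{t+1}$ has density between $f_-$ and $f_+$ given $e_t$ and all the other observations.

View $\phi=a\cdot G_t(y)e_t$ as a function of $y_{t+1}$. Its gradient is $H_t^\top e_t$, and its second derivatives are bounded. Integration by parts on the torus gives $\int|\nabla\phi|^2\le C\int|\phi|$. Therefore
$$\mathbb E|H_t(Y)^\top e_t|^2\le C\,\mathbb E|G_t(Y)e_t| .$$
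Since $B_t$ is bounded, $|\det B_t|\le C\,|(e_t^\top,0)B_t|\le C(|H_t^\top e_t|+|G_te_t|)$. It follows that
$$\mathbb E|\det B_t(Y)|\le C\,\big(\mathbb E|G_t(Y)e_t|\big)^{1/2}.$$
By (A3) and Jensen's inequality, $T^{-1}\sum_t\mathbb E|G_t(Y)e_t|\ge c$ for large $T$, with $c$ independent of $r$.

Now call $t$ good if $|G_t(\bar y)e_t|\ge b$ and $v_t\ge p/\Lambda$. As in Step 2, we can choose $b$ and $\gamma$, then any small $r$, and then $\Lambda$, so that with probability at least $\gamma/2$ there are at least $\gamma T/2$ good times.

For a good $t$, let $F(y_t)=\int S(y)\prod_{s\ne t}\omega_s(dy_s)$. On $A_t$ we have $\|DF-G_t(\bar y)\|\le Cr$. Let $y_t$ and $y'_t$ be independent, with density $g_t\mathbf 1_{A_t}/v_t$. Then
$$\|F(y_t)-F(y'_t)\|_{L^2}\ge\|G_t(\bar y)(y_t-y'_t)\|_{L^2}-Cr\|y_t-y'_t\|_{L^2}\ge\sqrt2\,s_t\,(b-Cr\sqrt d).$$
For small $r$, the variance of $F$ under $\omega_t$ thus has trace at least $c\,s_t^2\ge c\,p^{2/d}$. Summing over the good times proves (7) with $\epsilon=p^{1/d}$.

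**Step 4: from variance to total variation.** Since $Z$ is $\mathcal G$-measurable, (7) gives $L_T\ge c\,\epsilon^2$ for large $T$.

Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal G$, and put $W=\{S(Y)-S(Y')\}/\sqrt T$. The pairs $(Y,Z)$ and $(Y',Z)$ have the same law. The triangle inequality and the first part of Lemma 7 give
$$2D_T\ge\mathbb E\,\|\pi(d\theta\mid Y)-\pi(d\theta\mid Y')\|_{\rm TV}\ge c\,\mathbb E\min(|W|,1)-o(1). \tag{8}$$

It remains to control the fourth moment of $W$. Write $S(y)=S(0)+\sum_tU_t$, where
$$U_t=S(y_1,\dots,y_t,0,\dots,0)-S(y_1,\dots,y_{t-1},0,\dots,0).$$
By Lemma 5(b), $|U_t|\le C$. For $s<t$, setting $y_1,\dots,y_s$ to zero changes $U_t$ by at most $C\rho^{t-s}$. Given four times, make this change in the terms after the largest gap, with $s$ the last time before that gap. Under a product law, the two groups become independent. So the joint cumulant of any coordinates of the four terms is at most $C\rho^{\rm gap}$.

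Summing over the times, each coordinate of $S$ has fourth cumulant $O(T)$ given $\mathcal G$. Hence
$$\mathbb E(W_i^4\mid\mathcal G)\le3\,\mathbb E(W_i^2\mid\mathcal G)^2+C/T .$$
On the event in (7), some coordinate satisfies $\mathbb E(W_i^2\mid\mathcal G)\ge c\,\epsilon^2$. Since $\epsilon$ does not depend on $T$, the Paley–Zygmund inequality gives $\mathbb P(|W|\ge c\,\epsilon\mid\mathcal G)\ge1/16$ on that event, for large $T$. With (8), this yields $\liminf_TD_T\ge c\,\epsilon$. ∎
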